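# Eventual integrality of flows dual to tractable location problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximum flow problem that is dual to the basic linear relaxation of a discrete location problem or, more generally, of a valued constraint satisfaction problem. These flows include multiflows, and their min-max relation is not confined to dimension two. For every orientable modular graph and every supply graph, we show that an integral flow attains the minimum location cost whenever the positive integral capacity avoids finitely many affine hyperplanes, none of which contains the origin. This property characterizes orientable modular graphs. The same integrality theorem holds for every core constraint language solved by the basic relaxation. In particular, optimal flows can always be chosen dyadic.

The exceptional hyperplanes depend on the supply graph, so this is weaker than bounded fractionality. We prove bounded fractionality for convex costs on trees with integral edge-lengths, and deduce it for the submodular and skew bisubmodular languages on three labels.

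## 1 Introduction

Let $\Gamma$ be a finite connected graph with path metric $d$. Let $G=(V,E)$ be an undirected graph with positive integral edge capacity $c$ and terminal set $S\subseteq V$. Suppose that each terminal $s$ is placed at a vertex $p_s$ of $\Gamma$. The *discrete location problem*, also called the minimum 0-extension problem, is:

**DLP:** Minimize $\sum_{xy\in E}c(xy)\,d(\rho(x),\rho(y))$ over all $\rho:V\to V(\Gamma)$ with $\rho(s)=p_s$ for $s\in S$.

A multiflow gives a lower bound for DLP when a path from $s$ to $t$ is given weight $d(p_s,p_t)$. Karzanov [15] showed that this bound is always attained if and only if $\Gamma$ is a *frame*, a two-dimensional structure. Hirai [9] proved that, in dimension at most two, an optimal multiflow can be chosen $1/24$-integral. In higher dimensions the fractionality of multiflows is unbounded; see [9, Theorem 1.3].

The location problem remains tractable beyond dimension two. It is polynomially solvable if $\Gamma$ is an *orientable modular graph* [10], and NP-hard otherwise [15]. These graphs include the covering graphs of all finite modular lattices and semilattices. This raises the following question:

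*Which denominators are needed in the flows that certify optimality for these problems?*

We study it in the setting of valued constraints, where the appropriate flows are readily defined. Let $D$ be a finite set of *labels*. A *cost function* is a map $f:D^r\to\mathbf Z\cup\{\infty\}$, and a *language* $\mathcal L$ is a finite set of cost functions. A *network* $N$ over $\mathcal L$ consists of a finite set of variables, a finite family $(f_i)_{i\in I}$ in $\mathcal L$, and a variable $v(i,j)$ for each argument position $j$ of each $f_i$. The pairs $(i,j)$ are called *incidences*. A *capacity* is a vector $c\in\mathbf Z_{>0}^I$.

**VCSP:** Minimize $\sum_{i\in I}c_i f_i(x_{v(i,1)},\dots,x_{v(i,r_i)})$ over all labelings $x$.

We call $N$ *feasible* if some labeling has finite cost. A *flow* $\varphi$ assigns a function $\varphi_{ij}:D\to\mathbf R$ to each incidence, subject to the conservation law

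$$\sum_{(i,j):\,v(i,j)=v}\varphi_{ij}(a)=0\qquad\text{for every variable $v$ and label $a$.}$$

Its value is

$$\|\varphi\|:=\sum_{i\in I}\min_{t\in D^{r_i}}\Big\{c_if_i(t)-\sum_j\varphi_{ij}(t_j)\Big\}.$$

**MFP:** Maximize $\|\varphi\|$ over all flows $\varphi$.

By conservation, $\|\varphi\|$ is at most the cost of any labeling. MFP is the LP-dual of the well-known *basic LP relaxation*; see [3, 16]. We call $\mathcal L$ *exact* if MFP and VCSP have the same value, possibly $\infty$, for all networks and capacities. Thapper and Živný [22] proved that every finite-valued language is exact or NP-hard. Every language is computationally equivalent to a *core*, roughly a language without redundant labels (Section 2.2).

DLP is the VCSP of the core language $\mathcal L_\Gamma:=\{d\}\cup\{d(p,\cdot)\mid p\in V(\Gamma)\}$. The inner nodes are the variables, and edges between terminals contribute a constant. Every multiflow yields a flow of at least the same value. Indeed, for a path from $s$ to $t$ with flow-value $\lambda$, put $\lambda d(p_t,\cdot)$ at each inner node on the edge toward $t$, and its negative on the edge toward $s$. Then sum over all paths.

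The main result of this paper is the following.

**Theorem 1.1.** *Let $\mathcal L$ be an exact core, and let $N$ be a feasible network over $\mathcal L$. There is a finite union $H_N$ of affine hyperplanes in $\mathbf R^I$, none containing the origin, with the following property. For every capacity $c\notin H_N$, some integral flow has value equal to the minimum of VCSP.*

Thus, for a fixed network, an integral min-max relation holds for a set of capacities of density one. Since the ray through $c$ meets each exceptional hyperplane at most once, we also obtain a statement about all capacities.

**Corollary 1.2.** *Under the same assumptions, for every capacity $c$, MFP has a $1/k$-integral optimal flow for all but finitely many positive integers $k$. In particular, for every prime $q$, it has an optimal flow whose denominators are powers of $q$.*

Path packings behave differently. Take for $G$ a star with three terminal leaves at mutual distance two. If the three capacities satisfy the triangle inequalities and have an odd sum, then the unique optimal multiflow is not integral. For the flows above, no obstruction of this kind exists at any prime.

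For location problems we obtain a classification.

**Theorem 1.3.** *For a finite connected graph $\Gamma$, the following are equivalent:*

1. *$\Gamma$ is an orientable modular graph.*
2. *For every supply graph and placement of its terminals, an integral flow attains the minimum of DLP for all capacities outside a finite union of affine hyperplanes not containing the origin.*

The method also applies to tractable languages that are not exact.

**Theorem 1.4.** *Let $\mathcal L$ be a core whose VCSP is not NP-hard, and let $N$ be a feasible network over $\mathcal L$. There are a set $H_N$ as in Theorem 1.1 and a positive integer $K_N$, with no prime factor larger than $|D|$, such that MFP has a $1/K_N$-integral optimal flow for every capacity $c\notin H_N$.*

The full analogue of the theorem of [9] would be the following statement.

**Conjecture 1.5.** *For every exact finite-valued language $\mathcal L$, there is an integer $K$ such that MFP has a $1/K$-integral optimal flow for every network over $\mathcal L$ and every capacity.*

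We do not prove this conjecture in general. Theorem 1.1 excludes every divisibility obstruction to it for cores, but gives no bound independent of the network. We do prove the conjecture for *tree-convex* functions, that is, functions whose Lovász extension is convex on a power of a metric tree (Section 5.1).

**Theorem 1.6.** *Let $\mathbb T$ be a finite oriented tree with positive integral edge-lengths, and let $K$ be the least common multiple of these lengths. For every network of integer-valued tree-convex functions on $\mathbb T$ and every capacity, a $1/K$-integral flow attains the minimum of VCSP.*

Huber, Krokhin and Powell [14] showed that a finite-valued core on three labels is NP-hard unless it is submodular on a chain or skew bisubmodular. Theorem 1.6 handles both classes.

**Corollary 1.7.** *Conjecture 1.5 holds for every finite-valued language on three labels that is submodular on a chain or skew bisubmodular.*

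**Related work.** For submodular set functions, integral optimal flows exist by the theorems of Edmonds and Giles [4] and Frank [5]. Min-max theorems for a single function were given by Kuivinen [18] on diamonds and by Huber and Kolmogorov [12] for $k$-submodular functions. The general results of [10, 11, 16, 22] concern tractability and exactness, and do not control the denominators of the dual. Without assumptions on the language, the basic relaxation encodes arbitrary linear programs [19].

The conclusion of Corollary 1.2 is modeled on total dual $p$-adicness, studied by Abdi, Cornuéjols, Guenin and Tunçel [1]. Our proofs borrow four ideas:

- applying polymorphisms to LP solutions, as in [16];
- the Teichmüller lift [20, Chapter II], with a cyclic polymorphism in place of the $p$th power;
- rounding deep inside a cone, as in Gomory's asymptotic theory [8];
- the fact that bases of generalized network flow problems are pseudoforests; see [6] for a polyhedral setting.

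**Organization.** Section 2 recalls the basic relaxation and fractional polymorphisms. Section 3 proves a lifting lemma and deduces Theorems 1.1 and 1.4. Section 4 treats location problems. Section 5 proves Theorem 1.6 and Corollary 1.7, independently of Sections 3 and 4.

**Notation.** We write $\operatorname{dom}f:=\{t\mid f(t)<\infty\}$. Operations on $D$ act coordinatewise on tuples. For a map $\pi:X\to Y$ of finite sets and $a\in\mathbf R^X$, define $\pi_*a\in\mathbf R^Y$ by $(\pi_*a)(y):=\sum_{\pi(x)=y}a(x)$. The projection $t\mapsto t_j$ is denoted by $\pi_j$. Congruences between vectors are entrywise. Cost functions of arity zero, that is, constants, are allowed.

## 2 Basics on the relaxation and its dual

### 2.1 The basic relaxation

Let $N$ be a feasible network. Its basic relaxation has variables $\mu_i\in\mathbf R^{\operatorname{dom}f_i}$ and $\mu_v\in\mathbf R^D$:

$$\begin{array}{ll}
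\text{Minimize}&\displaystyle\sum_{i\in I}\ \sum_{t\in\operatorname{dom}f_i}c_if_i(t)\mu_i(t)\\[2mm]
\text{subject to}&(\pi_j)_*\mu_i=\mu_{v(i,j)},\quad \sum_t\mu_i(t)=1,\quad \mu_i\ge0.
\end{array}\tag{2.1}$$

Its LP-dual is to maximize $\sum_i z_i$ over flows $\varphi$ and vectors $z\in\mathbf R^I$ subject to

$$s_i(t):=c_if_i(t)-z_i-\sum_j\varphi_{ij}(t_j)\ge0\qquad(i\in I,\ t\in\operatorname{dom}f_i).\tag{2.2}$$

Eliminating $z$ gives MFP.

Let $T_i$ be the set of tuples $t$ such that $\mu_i(t)>0$ in some optimal solution of (2.1). We call $T(c):=(T_i)_{i\in I}$ the *optimal support*. By averaging, a single optimal solution is positive on all these tuples. Complementary slackness and its strict form give the following.

**(2.3)** A feasible solution of (2.2) is optimal if and only if $s_i$ vanishes on $T_i$ for every $i$. Some optimal solution has $s_i(t)>0$ for all $i$ and all $t\in\operatorname{dom}f_i\setminus T_i$.

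### 2.2 Fractional polymorphisms

A *fractional polymorphism* of $\mathcal L$ of arity $m$ is a probability distribution $\omega$ on operations $g:D^m\to D$ such that

$$\sum_g\omega(g)f(g(t^1,\dots,t^m))\le\frac1m\sum_{k=1}^m f(t^k)\qquad(f\in\mathcal L,\ t^1,\dots,t^m\in\operatorname{dom}f).\tag{2.4}$$

The language $\mathcal L$ is a *core* if every operation in the support of a unary fractional polymorphism is a permutation. For $\mathcal L_\Gamma$, the functions $d(p,\cdot)$ force every such operation to be the identity.

An operation $g$ is *symmetric* if it is invariant under all permutations of its arguments, and *cyclic* if it is invariant under cyclic shifts. Its *diagonal* is the map $a\mapsto g(a,\dots,a)$. It is *idempotent* if its diagonal is the identity.

**Theorem 2.1** ([16, Theorem 1]). *A language is exact if and only if, for every $m\ge2$, it has a fractional polymorphism of arity $m$ supported on symmetric operations.*

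We call a prime $p$ *good* for $\mathcal L$ if the support of some fractional polymorphism contains a cyclic operation of arity $p$ whose diagonal is a permutation.

**Lemma 2.2.** *Let $\mathcal L$ be a core.*

1. *If $\mathcal L$ is exact, then every prime is good.*
2. *If its VCSP is not NP-hard, then every prime larger than $|D|$ is good.*

*Proof.* (1) Take $\omega$ of arity $p$ from Theorem 2.1. Setting $t^1=\dots=t^p$ in (2.4) shows that the diagonals form a unary fractional polymorphism. Hence they are permutations.

(2) Kozik and Ochremiak [17] proved that the operations in the supports of fractional polymorphisms form a clone. They also proved that a core is NP-hard unless this clone contains an idempotent cyclic operation of arity at least two. By Barto and Kozik [2], such an operation generates idempotent cyclic operations of every prime arity larger than $|D|$. □

### 2.3 Closure of the optimal support

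Let $X$ be a finite set with an operation $g:X^m\to X$. For $a\in\mathbf R^X$, define $a^g\in\mathbf R^X$ by

$$a^g(x):=\sum_{g(x_1,\dots,x_m)=x}a(x_1)\cdots a(x_m).$$

If $Y$ also carries an operation $g$, and $\pi:X\to Y$ commutes with the operations, then expansion gives

$$\pi_*(a^g)=(\pi_*a)^g,\qquad \sum_xa^g(x)=\Big(\sum_xa(x)\Big)^m.\tag{2.5}$$

We first use this construction for probability distributions. In Section 3 we use it for integral vectors of arbitrary sign.

**Lemma 2.3.** *Let $p$ be a good prime and $T=T(c)$ an optimal support. There is an idempotent cyclic operation of arity $p$ on $D$ under which every $T_i$ is closed.*

*Proof.* Let $\omega$ witness that $p$ is good. Take an optimal solution $\mu$ of (2.1) with support $T$.

For each $g$ in the support of $\omega$, the sets $\operatorname{dom}f_i$ are closed under $g$ by (2.4). By (2.5), $\mu^g:=(\mu_i^g,\mu_v^g)$ is therefore feasible. By (2.4), the $\omega$-average of the costs of these solutions is at most the cost of $\mu$. So all of them are optimal. The support of $\mu_i^g$ is $g(T_i,\dots,T_i)$, and hence $T_i$ is closed under $g$.

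Now choose $g$ cyclic with a bijective diagonal $e$. Each $T_i$ is closed under $e$, and hence under $e^{-1}$, which is a power of $e$. The operation $e^{-1}\circ g$ is as required. □

## 3 Lifting and eventual integrality

By (2.3), the optimal solutions of (2.2) contain a relatively open subset of the affine space defined by $s_i(t)=0$ for $t\in T_i$. We first show that good primes do not obstruct integral solutions of these equations. We then treat the remaining inequalities.

### 3.1 The lifting lemma

**Lemma 3.1.** *Let $p$ be a prime, and let $g$ be an idempotent cyclic operation of arity $p$ on a finite set $X$. For $a,b\in\mathbf Z^X$ and $k\ge1$, we have the following:*

1. *$a^g\equiv a\pmod p$.*
2. *If $a\equiv b\pmod{p^k}$, then $a^g\equiv b^g\pmod{p^{k+1}}$.*

*Proof.* (1) Cyclic shifts partition the nonconstant tuples in $X^p$ into orbits of size $p$. Both $g(x_1,\dots,x_p)$ and $a(x_1)\cdots a(x_p)$ are constant on each orbit. Thus only constant tuples contribute modulo $p$. By idempotence, $a^g(x)\equiv a(x)^p\equiv a(x)$.

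(2) Write $a=b+p^kh$. Modulo $p^{2k}$, we have

$$a^g(x)-b^g(x)\equiv p^k\sum_{l=1}^p\ \sum_{g(x_1,\dots,x_p)=x}h(x_l)\prod_{n\ne l}b(x_n).$$

Since $g$ is cyclic, the inner sum does not depend on $l$. The right-hand side is therefore divisible by $p^{k+1}$, and $2k\ge k+1$. □

### 3.2 Absence of torsion

For a family $T=(T_i)$ with $T_i\subseteq D^{r_i}$, consider the homogeneous system

$$(\pi_j)_*\nu_i-\nu_{v(i,j)}=0,\qquad\sum_{t\in T_i}\nu_i(t)=0\tag{3.1}$$

in unknowns $\nu_i\in\mathbf R^{T_i}$ and $\nu_v\in\mathbf R^D$. Let $M_T$ be its integral coefficient matrix.

**Proposition 3.2.** *Suppose that all $T_i$ are closed under an idempotent cyclic operation $g$ of prime arity $p$. Then no nonzero invariant factor of $M_T$ is divisible by $p$.*

*Proof.* Let $\nu$ be an integral vector satisfying (3.1) modulo $p^k$. By (2.5) and Lemma 3.1 (2),

$$(\pi_j)_*(\nu_i^g)=\big((\pi_j)_*\nu_i\big)^g\equiv\nu_{v(i,j)}^g\pmod{p^{k+1}}.$$

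Also $\sum_t\nu_i^g(t)=(\sum_t\nu_i(t))^p$ is divisible by $p^{k+1}$. Thus $\nu^g$ satisfies (3.1) modulo $p^{k+1}$. Moreover $\nu^g\equiv\nu\pmod p$ by Lemma 3.1 (1). Iteration gives:

**(3.2)** If $M_T\nu\equiv0\pmod p$, then for every $k$ there is an integral $\nu'\equiv\nu\pmod p$ with $M_T\nu'\equiv0\pmod{p^k}$.

This property is invariant under unimodular row and column operations. So we may assume that $M_T$ is in Smith normal form. Suppose that a nonzero diagonal entry $m$ is divisible by $p$, and apply (3.2) to the corresponding unit vector. For every $k$ we obtain an integer $u\equiv1\pmod p$ with $p^k\mid mu$. Hence $p^k\mid m$ for every $k$, a contradiction. □

### 3.3 Proof of Theorems 1.1 and 1.4

By Lemma 2.2, both theorems follow from the next statement. When every prime is good, it gives $K_N=1$.

**Theorem 3.3.** *Let $N$ be a feasible network over a language $\mathcal L$. There are a positive integer $K_N$, divisible by no good prime, and a finite union $H_N$ of affine hyperplanes not containing the origin, such that MFP has a $1/K_N$-integral optimal flow for every capacity $c\notin H_N$.*

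*Proof.* Only finitely many families occur as optimal supports of $N$. For each such family $T$, we construct an integer $K_T$ and a set $H_T$ that work for all capacities $c$ with $T(c)=T$. It then suffices to take the least common multiple of the $K_T$ and the union of the $H_T$.

**1. The equations.** Consider the system in $(\varphi,z)$ consisting of the conservation law and

$$z_i+\sum_j\varphi_{ij}(t_j)=c_if_i(t)\qquad(i\in I,\ t\in T_i).$$

Let $A(c)$ be its set of real solutions, which is nonempty by (2.3). Up to the signs of the conservation equations, the coefficient matrix is the transpose of $M_T$. The right-hand side is integral.

Let $K_T$ be the least common multiple of the nonzero invariant factors of $M_T$. By the Smith normal form, $A(c)$ contains a $1/K_T$-integral point. By Lemma 2.3 and Proposition 3.2, no good prime divides $K_T$.

The direction space of $A(c)$ is rational and independent of $c$, so its integral points form a lattice of full rank in it. Consequently there is $R>0$, independent of $c$, with the following property.

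**(3.3)** Every point of $A(c)$ can be replaced by a $1/K_T$-integral point of $A(c)$, changing each slack $s_i(t)$ by at most $R$.

**2. The inequalities.** For $\sigma\ge0$, consider the system

$$(\varphi,z)\in A(c),\qquad s_i(t)\ge\sigma\quad(i\in I,\ t\in\operatorname{dom}f_i\setminus T_i).\tag{3.4}$$

It is homogeneous in $(\varphi,z,c,\sigma)$ and has integral coefficients. By Fourier–Motzkin elimination, its solvability is equivalent to finitely many inequalities

$$\ell_n(c)\ge\beta_n\sigma,$$

where the $\ell_n$ are integral linear forms and $\beta_n\ge0$. These depend only on $N$ and $T$. Let $H_T$ be the union of the hyperplanes $\{c\mid\ell_n(c)=m\}$ over all $n$ with $\ell_n\ne0$ and all integers $m$ with $0<m<\beta_nR$. There are finitely many of them, and none contains the origin.

Suppose that $T(c)=T$ and $c\notin H_T$. By (2.3), system (3.4) is solvable for some $\sigma>0$. Hence $\ell_n(c)\ge0$ for all $n$, with strict inequality whenever $\beta_n>0$. Since $\ell_n(c)$ is an integer and $c\notin H_T$, we have $\ell_n(c)\ge\beta_nR$ for all $n$.

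So (3.4) is solvable for $\sigma=R$. By (3.3), we obtain a $1/K_T$-integral point of $A(c)$ with nonnegative slacks. It is optimal by (2.3). □

*Proof of Corollary 1.2.* For all but finitely many $k$, we have $kc\notin H_N$. Take an integral optimal flow for $kc$ and divide it by $k$. □

## 4 Location problems

A graph is *modular* if any three vertices have a vertex lying on a shortest path between each two of them. It is *orientable* if its edges can be oriented so that the opposite edges of every 4-cycle are parallel.

The exactness of $\mathcal L_\Gamma$ is determined by known results. We assemble them so that no complexity assumption is needed. A *switch* is an instance of DLP with two inner nodes $u,v$ and distinct vertices $a,b$ of $\Gamma$ such that

$$\{(\rho(u),\rho(v))\mid\rho\text{ is optimal}\}=\{(a,b),(b,a)\}.$$

We use the following three facts.

**(4.1)** If $\mathcal L_\Gamma$ is not exact, then a switch exists. This is the algebraic dichotomy of Thapper and Živný [22] for finite-valued cores. Their constructions may fix variables to labels, which here amounts to creating terminals.

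**(4.2)** If $\Gamma$ is not an orientable modular graph, then a switch exists. These are the gadgets in Karzanov's hardness proof [15].

**(4.3)** If $\Gamma$ is orientable modular, then $V(\Gamma)$ has a partial order $\preceq$ with the following property. For every nonoptimal location $\rho$ in any instance of DLP, there is a strictly better location $\rho'$ with $\rho\preceq\rho'$ or $\rho'\preceq\rho$ coordinatewise. This follows from Hirai's optimality criterion [10].

**Lemma 4.1.** *The language $\mathcal L_\Gamma$ is exact if and only if $\Gamma$ is an orientable modular graph.*

*Proof.* Suppose that $\mathcal L_\Gamma$ is exact. By Theorem 2.1 and (2.4), some symmetric binary operation maps every pair of optimal locations to an optimal location. In a switch, this would give an optimal location with $\rho(u)=\rho(v)$. So no switch exists, and $\Gamma$ is orientable modular by (4.2).

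Conversely, let $\Gamma$ be orientable modular, and suppose that a switch exists. Choose optimal locations $\rho$ and $\rho^*$, taking the values $(a,b)$ and $(b,a)$ at $(u,v)$, with $\sum_wd(\rho(w),\rho^*(w))$ minimum.

Add the terms $\varepsilon d(\rho^*(w),\cdot)$ at all inner nodes $w$, for a small rational $\varepsilon>0$. After scaling, this is an instance of DLP in which $\rho$ is not optimal. Take $\rho'$ as in (4.3). Since $\varepsilon$ is small, $\rho'$ is optimal for the original instance. It is also strictly closer to $\rho^*$ than $\rho$ is.

By the choice of the pair, $\rho'$ takes the values $(b,a)$. Comparability of $\rho$ and $\rho'$ now gives $a\preceq b\preceq a$, a contradiction. Hence $\mathcal L_\Gamma$ is exact by (4.1). □

*Proof of Theorem 1.3.* The implication (1) ⇒ (2) follows from Lemma 4.1 and Theorem 1.1.

Assume (2). Every capacity has a positive integral multiple outside the exceptional set. The optimal values of DLP and MFP are both homogeneous in the capacity, so they agree for all capacities. Thus $\mathcal L_\Gamma$ is exact, and (1) follows from Lemma 4.1. □

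## 5 Bounded fractionality on trees

We prove Theorem 1.6 by relaxing the network, without changing its value, to one whose incidence graph has at most one cycle in each component. On such a network, integral flows are obtained from shortest paths. Denominators enter only once, when the cost functions are relaxed.

### 5.1 Tree-convex functions

Let $\mathbb T$ be a finite oriented tree with vertex set $D$ and positive integral edge-lengths, and let $K$ be the least common multiple of the lengths. We regard $\mathbb T$ as a continuous metric space with metric $d$.

A point $y$ in the interior of an edge with tail $p$, head $q$ and length $l$ has *level* $\lambda:=d(p,y)/l$. For $\tau\in(0,1)$, set $y^\tau:=q$ if $\tau<\lambda$, and $y^\tau:=p$ otherwise. For a vertex $y$, set $y^\tau:=y$. The *Lovász extension* of $f:D^r\to\mathbf Z$ is the continuous function

$$\hat f(y):=\int_0^1f(y_1^\tau,\dots,y_r^\tau)\,d\tau\qquad(y\in\mathbb T^r).$$

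We call $f$ *tree-convex* if $\hat f$ is convex along the geodesics of $\mathbb T^r$ with the $l_2$-product metric. For unit lengths, this is the L-convexity on trees discussed in [11]. Unequal lengths are needed for skew bisubmodular functions.

The *tangent cone* $C_y$ at $y\in\mathbb T$ consists of one ray for each direction at $y$, the rays being joined at their origins. For $t\in D$, let $\log_yt\in C_y$ be the point at distance $d(y,t)$ from the origin on the ray toward $t$. If $y$ is interior to an edge, we identify $C_y$ with $\mathbf R$, positively toward the head. These notions apply coordinatewise to $\mathbb T^r$.

A point $y\in\mathbb T^r$ partitions the coordinates into *blocks*. The block $B_0$, possibly empty, consists of the coordinates at vertices. For each level $\lambda\in(0,1)$ that occurs, the block $B_\lambda$ consists of the coordinates at level $\lambda$.

**Lemma 5.1.** *Let $f$ be tree-convex and $y\in\mathbb T^r$. For each block $B$, there are a continuous, convex, positively homogeneous function $h_B$ on $\prod_{j\in B}C_{y_j}$ and a constant $\kappa_B$ such that:*

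1. *The directional derivative of $\hat f$ at $y$ is $\sum_Bh_B$, and $\hat f(y)=\sum_B\kappa_B$.*
2. *The functions $g_B(t_B):=\kappa_B+h_B(\log_{y_B}t_B)$ on $D^B$ are $1/K$-integral and satisfy $f(t)\ge\sum_Bg_B(t_B)$.*
3. *As $y$ varies, only finitely many families $(g_B)$ occur.*

*Proof.* Move $y$ by a small tangent vector $\xi$. The coordinates in $B_\lambda$ change $y^\tau$ only for $\tau$ near $\lambda$. Those in $B_0$ change it only for $\tau$ near $0$ or $1$. Hence the change in $\hat f$ is a sum $\sum_Bh_B(\xi_B)$.

Put $s_j:=\xi_j/l_j$, where $l_j$ is the length of the edge along which coordinate $j$ moves. For $j\in B_0$, read $\xi_j$ as its distance from the origin. Then $h_B(\xi_B)$ is the integral of an integer-valued step function, whose breakpoints are shifted from $\lambda$, $0$ or $1$ by $0$ or by $\pm s_j$. So $h_B$ extends positively homogeneously to the whole cone, and

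**(5.1)** $h_B(\xi_B)$ is an integral combination of the numbers $s_j$ for $j\in B$.

A neighborhood of $y$ is isometric to a neighborhood of the origin in its tangent cone. Thus $h_B$ is convex near the origin, and by homogeneity it is convex everywhere.

For $B=B_\lambda$, let $u_B:=(l_j)_{j\in B}$. Moving along $u_B$ shifts all levels in $B$ equally. Therefore

$$h_B(\xi+\theta u_B)=h_B(\xi)+\theta h_B(u_B)\quad(\theta\in\mathbf R),\qquad h_B(u_B)=f(y^{\lambda-})-f(y^{\lambda+}),\tag{5.2}$$

where $\lambda-$ and $\lambda+$ denote one-sided limits. Set $\kappa_{B_\lambda}:=\lambda h_{B_\lambda}(u_{B_\lambda})$ and $\kappa_{B_0}:=f(y^{1-})$. Summation by parts in the definition of $\hat f(y)$ gives (1).

The inequality in (2) is the convexity of $\hat f$ along the geodesic from $y$ to $t$. For $B=B_\lambda$, equation (5.2) gives

$$g_B(t_B)=h_B(\log_{y_B}t_B+\lambda u_B).$$

The $j$th coordinate of this argument is the signed distance from the tail of the edge containing $y_j$ to $t_j$, which is an integer. For $j\in B_0$, the distance $d(y_j,t_j)$ is also an integer. So (5.1) proves (2).

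These formulas depend only on the vertices and open edges containing the $y_j$, and on the order of the levels. This proves (3). □

### 5.2 Networks on pseudoforests

The *incidence graph* of a network is the bipartite multigraph whose nodes are its cost functions and variables, and whose edges are its incidences. A multigraph is a *pseudoforest* if no component has more edges than nodes. The next lemma assumes no convexity.

**Lemma 5.2.** *Consider a network with unit capacities and finite integral costs whose incidence graph is a pseudoforest. If the value of (2.1) equals the minimum of VCSP, then an integral flow attains this value.*

*Proof.* We use two reductions. Each removes an incidence and preserves both optimal values.

(a) If a variable has exactly one incidence, minimize it out of the corresponding function. A flow in the reduced network extends by zero.

(b) If the variable of a unary function $g$ has another incidence $(i,j)$, replace $f_i(t)$ by $f_i(t)+g(t_j)$ and delete $g$. To extend a flow, put $g$ on the deleted incidence and subtract $g$ from $\varphi_{ij}$.

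Both extensions preserve integrality and value. When neither reduction applies, no node has degree one. Every component is then an isolated node or a cycle. The relaxation is a lower bound in each component and is tight in total, so it is tight in each component.

It remains to treat a cycle, with functions $g_k(x_k,x_{k+1})$ for $k\in\mathbf Z/m\mathbf Z$. By subtracting an integer, we may assume that its optimal value is zero. Form a digraph on $(\mathbf Z/m\mathbf Z)\times D$, with an arc of length $g_k(a,b)$ from $(k,a)$ to $(k+1,b)$.

A directed cycle visits all layers equally often. The uniform distributions on its arcs in the respective layers form a feasible solution of (2.1). Hence its length is nonnegative. So there are integral potentials $\psi_k:D\to\mathbf Z$ with

$$g_k(a,b)\ge\psi_{k+1}(b)-\psi_k(a).$$

Put $-\psi_k$ and $\psi_{k+1}$ on the two incidences of $g_k$. This is an integral flow of value at least zero. □

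### 5.3 Proof of Theorem 1.6

We absorb the capacities into the cost functions. Let $\mathrm{opt}$ be the minimum of VCSP. If each variable $v$ is placed at a point $x_v\in\mathbb T$, then the sum of the Lovász extensions is the average cost of the labelings $x^\tau$. It is therefore at least $\mathrm{opt}$.

**1. A generic perturbation.** Choose small numbers $\delta_{ij}>0$, one for each incidence, which together with $1$ are linearly independent over $\mathbf Q$. Consider

$$\begin{array}{ll}
\text{Minimize}&\displaystyle\sum_i\hat f_i(y_i)\\[1mm]
\text{subject to}&y_i\in\mathbb T^{r_i},\quad x_v\in\mathbb T,\quad d(y_{ij},x_{v(i,j)})\le\delta_{ij}.
\end{array}\tag{5.3}$$

By compactness, there is an optimal solution $(x,y)$. Let $\mathrm{opt}_\delta$ be its value. By uniform continuity, $\mathrm{opt}_\delta\ge\mathrm{opt}-o(1)$ as $\delta\to0$. An incidence is called *tight* if its constraint holds with equality.

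Construct a network $N'$ as follows. Replace each $f_i$ by the functions $g_{i,B}$ given by Lemma 5.1 at $y_i$. Keep each tight incidence attached to its original variable, and attach each other incidence to a new private variable.

The costs of $N'$ are $1/K$-integral, and its minimum is at most $\mathrm{opt}$. A flow in $N'$ vanishes at the private variables by conservation. It is thus a flow in the original network, and by Lemma 5.1 (2) its value there is at least its value in $N'$.

**2. The incidence graph of $N'$ is a pseudoforest.** Private variables are leaves, so we may ignore them. Associate with each remaining node a real number: the level of the block or of the point $x_v$, or zero if it has no level.

For a tight incidence, $\delta_{ij}=d(y_{ij},x_{v(i,j)})$ is an integral combination of $1$ and the numbers at its two ends. Consider a component with $n$ nodes and $m$ edges. Its $m$ numbers $\delta_{ij}$, together with $1$, are linearly independent and lie in a rational vector space of dimension at most $n+1$. Hence $m\le n$.

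**3. The relaxation of $N'$ has value at least $\mathrm{opt}_\delta$.** The tangent cones and their products are complete CAT(0) spaces. In such a space, a finitely supported probability distribution has a barycenter, and Jensen's inequality holds for continuous convex functions. In a product, the barycenter is taken coordinatewise; see [21].

Let $\mu$ be a feasible solution of (2.1) for $N'$. Let $\xi_{ij}\in C_{y_{ij}}$ be the barycenter of $\log_{y_{ij}}a$, where the label $a$ is distributed according to the marginal at $(i,j)$. Let $\eta_v\in C_{x_v}$ be the barycenter of $\log_{x_v}a$ under $\mu_v$. If $v$ has no tight incidence, set $\eta_v:=0$. By Jensen's inequality and Lemma 5.1 (1), the cost of $\mu$ is at least

$$\mathrm{opt}_\delta+\sum_i\sum_Bh_{i,B}(\xi_{i,B}).\tag{5.4}$$

We show that $(\eta,\xi)$ is a feasible direction for (5.3). Consider a tight incidence $(i,j)$ with variable $v$. Since $y_{ij}\ne x_v$, a sufficiently small step $\varepsilon$ changes their distance by exactly

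$$\varepsilon\{\beta(\xi_{ij})+\beta'(\eta_v)\}.$$

Here $\beta(\xi)=-|\xi|$ on the ray toward $x_v$, and $\beta(\xi)=|\xi|$ on the other rays. The function $\beta'$ is defined symmetrically. Both functions are convex, and

$$\beta(\log_{y_{ij}}a)+\beta'(\log_{x_v}a)\le0\qquad(a\in D).$$

Indeed, if one term is positive, then $a$ lies beyond the corresponding end of the segment $[y_{ij},x_v]$, and the sum is $-\delta_{ij}$.

The marginal at a tight incidence equals $\mu_v$. So Jensen's inequality gives $\beta(\xi_{ij})+\beta'(\eta_v)\le0$. The constraints that are not tight also survive a small step, and the direction is feasible.

The double sum in (5.4) is the derivative of the objective of (5.3) in this direction. It is nonnegative by the optimality of $(x,y)$, which proves the claim.

**4. Conclusion.** By Lemma 5.1 (3), only finitely many networks $N'$ can occur. One of them occurs along a sequence $\delta\to0$. By Step 3, its relaxation has value at least $\mathrm{opt}$. By Step 1, its minimum is at most $\mathrm{opt}$. So both are equal to $\mathrm{opt}$.

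Multiply its costs by $K$ and apply Lemma 5.2. This gives a $1/K$-integral flow of value $\mathrm{opt}$ in $N'$, and hence in the original network. □

### 5.4 Proof of Corollary 1.7

**Skew bisubmodular languages.** Let $D=\{-,0,+\}$, ordered by $0\prec-$ and $0\prec+$. Let $\wedge$ be the meet. For $a\in\{0,+\}$, let $\vee_a$ return the join when it exists, and $a$ otherwise. A language is *skew bisubmodular* if there is $\alpha\in(0,1]$ such that all its functions satisfy

$$f(x)+f(y)\ge f(x\wedge y)+\alpha f(x\vee_0y)+(1-\alpha)f(x\vee_+y).$$

These are finitely many rational linear inequalities in $\alpha$. So we may take $\alpha=a/b$ with positive integers $a,b$.

Identify $-,0,+$ with $-a,0,b$, and orient the two edges of this path away from $0$. The Lovász extension of each function is then convex on $[-a,b]^r$ [7, 13]. Hence Theorem 1.6 applies, with $K=\operatorname{lcm}(a,b)$.

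**Submodular languages on a chain.** Encode the three labels as $(0,0)\prec(1,0)\prec(1,1)$. For $z\in\{0,1\}^{2r}$, let $\bar z$ be obtained by replacing each pair $(0,1)$ by $(1,1)$. Define

$$f^\sharp(z):=f(\bar z)+M(|\bar z|-|z|),$$

where $|\cdot|$ counts the ones and $M$ is a large integer.

The function $f+M|\cdot|$ is increasing and submodular on the product of chains. The map $z\mapsto\bar z$ is monotone and preserves joins. Hence $f^\sharp$ is a submodular set function, and is tree-convex on a single edge of length one.

Replace each variable by two Boolean variables and each $f$ by $f^\sharp$. This does not change the minimum, since $f^\sharp$ extends $f$ and $f^\sharp(z)\ge f(\bar z)$. Theorem 1.6 gives an integral optimal flow in the new network. At each original incidence, add the two Boolean flow functions and restrict the sum to the three encoded labels. The result is an integral optimal flow in the original network. □

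**Remark.** Step 2 of Section 5.3 uses dimension one: a tight distance constraint involves one level at each end. In a complex of higher dimension it may involve several levels, and the relaxed network need not be a pseudoforest. Conjecture 1.5 remains open here even for $\mathcal L_\Gamma$ with a general orientable modular graph $\Gamma$.
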